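# The Instantaneous Normal Modes spectrum of steep soft spheres and the minimal spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hessian of soft spheres with potential $r^{-m}$ in $d$ dimensions, for large $m$. We prove that its average spectrum is given by the edge lengths of the minimal spanning tree of the particles, each edge accounting for one stable and $d-1$ unstable modes. The cumulative distributions agree up to $O(\log m/m)$, uniformly in large volumes and at any bounded reduced fugacity. For $d\ge2$ the fraction of unstable modes lies below $(d-1)/d$ by an amount of exact order $\log m/m$. For the factorized ensemble of Cavagna, Giardina and Parisi we obtain the large $m$ spectrum in closed form, and the coefficient of this correction. Finally we show that, for every sufficiently large $m$, the factorization does not become exact at low density. In three dimensions the two cumulative distributions of $|\lambda|$ remain more than $1/10$ apart.

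## 1. Introduction

In this work we ask what the Instantaneous Normal Modes (INM) spectrum of a liquid becomes when the repulsion is very steep, and how much of the answer survives when the pair terms of the Hessian are treated as independent.

The INM spectrum is the distribution of the eigenvalues of the Hessian in equilibrium configurations. Its most studied feature is the fraction $f_u$ of negative eigenvalues, which has long been related to diffusion and to the glass transition [3, 4, 5]. The analytic theories of this spectrum rest on closure approximations [6, 7]. We know of no controlled computation of $f_u$ for a liquid in two or three dimensions.

Cavagna, Giardina and Parisi [1, 2] proposed a low density theory for the potential $V(r)=r^{-m}$. They take the pair terms to be independent, with the law given by the first order of the virial expansion. They solve the one dimensional problem through an integral equation, and they test the independence in three dimensions by scrambling the entries of a simulated Hessian. Two features of their solution suggest our question. The exponent $1/(m+2)$ in their pair distribution is small, and their spectrum is so broad that it is best displayed as a function of $\ln\lambda$. It is thus natural to use $1/m$, rather than the density, as the small parameter.

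This can be done rigorously, both for their ensemble and for the real liquid. Let $\sigma=\beta^{1/m}$ be the effective diameter, and let $m$ grow while the density of the ensemble, or the fugacity of the liquid, stays bounded in units of $\sigma^{-d}$. We find the following.

* In both systems the cumulative spectrum equals, up to $O(\log m/m)$, an explicit transform of the edge length distribution of the minimal spanning tree. For the ensemble this gives a closed formula (Theorems 1a and 2a).
* For $d\ge2$, $f_u$ tends to $(d-1)/d$. In the liquid the deficit is of exact order $\log m/m$ (Theorem 2b). In the ensemble, at fixed $\rho\sigma^d$,
$$f_u=\frac{d-1}{d}-\bigl(1+B_2\rho+o(1)\bigr)\frac{\log m}{m},$$
where $B_2$ is the second virial coefficient of hard spheres of diameter $\sigma$ (Theorem 1b).
* At fixed large $m$, the two cumulative spectra remain a finite distance apart as the density tends to zero (Theorem 3).

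The link between widely spread couplings and optimal trees is classical for scalar positive couplings [8, 9, 10]. Here the couplings are indefinite matrices, and the estimates have to be uniform in the number of particles. We return to the earlier work in Section 7.

## 2. General procedure

Consider $N$ particles in $\mathbb R^d$. For a pair $f=\{k,l\}$, let $x_f$ be the separation vector, $r_f$ its length and $\hat x_f$ its direction. For a displacement $u\in(\mathbb R^d)^N$ put $\nabla_fu=u_k-u_l$, and for a matrix $B$ write $B[\xi]=\xi\cdot B\xi$. The Hessian $\mathbf A$ of $\sum_f r_f^{-m}$ is given by
$$
u\cdot\mathbf Au=m\sum_f w_fB_f[\nabla_fu],\qquad w_f=r_f^{-m-2},\qquad B_f=(m+2)\,\hat x_f\hat x_f^{T}-\mathbf 1. \tag{1}
$$
The block $B_f$ has the eigenvalue $m+1$ with multiplicity $d_+=1$, and $-1$ with multiplicity $d_-=d-1$. Formula (1) makes sense for any array of nonzero vectors $x_f$, whether or not they are differences of positions. We consider two laws for this array. In both, $\beta V(r)=(\sigma/r)^m$.

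**The liquid.** The particles follow the grand canonical distribution with fugacity $\zeta$ in a cube $\Lambda$, with free boundary conditions. The weight of a configuration is $(\zeta^N/N!)\exp(-\beta\sum_fV(r_f))$. We set $\Gamma=\zeta\sigma^d$.

**The factorized ensemble.** Given a density $\rho$, put
$$
t(r)=\rho\int_{|x|<r}e^{-\beta V(|x|)}\,dx .
$$
The $x_f$ are independent, with density $(\rho/N)e^{-\beta V(|x|)}$ on the ball $t(|x|)<N$. This is the ensemble of [1] in dimension $d$, with the cut-off placed where it normalizes the pair distribution. We set $\Gamma=\rho\sigma^d$.

It is convenient to measure eigenvalues by lengths. For $0<r\le\infty$, let $n_\pm(r)$ be the number of eigenvalues with $\pm\lambda>m\,r^{-m-2}$, and let $n_\pm=n_\pm(\infty)$. The cumulative spectrum and the fraction of unstable modes are
$$
F_\pm(r)=\frac{\langle n_\pm(r)\rangle}{d\langle N\rangle},\qquad f_u=F_-(\infty).
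$$

The lengths $r_f$ are almost surely distinct, so they determine a unique minimal spanning tree $T$. Let $\tau(r)$ be the number of its edges shorter than $r$, and let $F_T(r)=\langle\tau(r)\rangle/\langle N\rangle$.

We denote by $\Pi_f$ the path of $T$ joining the ends of $f$, and by $b_f$ the length of the longest edge of $\Pi_f$. By Kruskal's algorithm, $b_f$ is the minimum, over all paths joining the ends of $f$, of the longest step. In particular $b_f\le r_f$, with equality exactly when $f\in T$.

Throughout, we fix $d$ and an arbitrary $\Gamma_0<\infty$, and assume $0<\Gamma\le\Gamma_0$ and $m\ge m_0$. The positive constants $c,C,m_0$ depend only on $d$ and $\Gamma_0$. The functions $n_\pm(r)$ and $\tau(r)$ transform in the same way under dilations, so in the proofs we take units in which $\zeta=1$ or $\rho=1$. The volume of the unit ball is $v_d$.

## 3. Our approach

If only the edges of $T$ were present in (1), the variables $\xi_e=\nabla_eu$ would decouple, and each edge would give one stable and $d-1$ unstable directions. The other pairs raise two difficulties. The paths $\Pi_f$ can be arbitrarily long, and a pair can be almost as strong as an edge of its path. We remove the first difficulty by pinning a few particles, and we keep explicit track of the second. Everything in this section is deterministic.

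Define $\delta$ by
$$
(1+\delta)^{m+2}=m^{d+7},\qquad\text{so that}\qquad \delta\sim(d+7)\frac{\log m}{m}.
$$
A pair $f\notin T$ is *tied* to an edge $e\in\Pi_f$ if $r_f\le\min\{(1+\delta)r_e,\,2m\}$. A tied pair is always tied to the longest edge of its path. The tie $(e,f)$ is *simple* if neither $e$ nor $f$ takes part in another tie. Let $X$ be the number of tied pairs, and $X'$ the number of those which are not in a simple tie.

For each particle put
$$
K_k=\sum_{f\ni k}\min\{1,(2m/r_f)^{m+2}\}.
$$
The set $S$ of pinned particles consists of:

* a root of $T$, together with at most $N/m$ vertices whose removal leaves components of at most $m$ vertices;
* the ends of the edges of $T$ longer than $m$;
* the particles with $K_k>m^{d+1}$.

To obtain the first group, repeatedly select a lowest vertex whose subtree has more than $m$ vertices, and cut that subtree off.

Let $\mathcal M$ be any set of simple ties. Let $\mathbf A'$ be obtained from (1) by deleting the tied pairs that do not appear in $\mathcal M$. For $e\in T$ put $\tilde B_e=B_e+(w_f/w_e)B_f$ if $(e,f)\in\mathcal M$, and $\tilde B_e=B_e$ otherwise.

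**Lemma 1.** *Let $u$ vanish on $S$, and put $\xi_e=\nabla_eu$ and $\mathcal E=\sum_{e\in T}w_e|\xi_e|^2$. Then*
$$
\Bigl|\frac1m\,u\cdot\mathbf A'u-\sum_{e\in T}w_e\tilde B_e[\xi_e]\Bigr|\le\frac14\,\mathcal E, \tag{2}
$$
$$
m^{-2}|u|^2\le\sum_{e\in T}|\xi_e|^2\le2m^{d+1}|u|^2. \tag{3}
$$

*Proof.* For $k\notin S$, let $\mathcal E_k$ be the part of $\mathcal E$ coming from the edges that meet the component of $k$ in $T\setminus S$. For $k\in S$ put $\mathcal E_k=0$. An edge meets at most one component, so
$$
\sum_kK_k\mathcal E_k\le m^{d+2}\mathcal E. \tag{4}
$$

Suppose that, on the tree path from $k$ to $l$, every edge of length at most $m$ has $w_e\ge W$. Then
$$
|u_k-u_l|^2\le\frac{2m}{W}\,(\mathcal E_k+\mathcal E_l). \tag{5}
$$
Indeed, if the path avoids $S$, it has at most $m$ edges and (5) follows from the Cauchy–Schwarz inequality. Otherwise we bound $u_k$ and $u_l$ separately, following the path from each end to its first vertex in $S$. Every edge used has an end outside $S$, hence length at most $m$.

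Let $f\notin T$ be untied. If $r_f\le2m$ we can take $W=m^{d+7}w_f$ in (5). If $r_f>2m$ we take $W=m^{-m-2}$. Since $2^{m+2}\ge m^{d+7}$, in both cases
$$
w_f/W\le m^{-d-7}\min\{1,(2m/r_f)^{m+2}\}.
$$
Summing and using (4), we get
$$
\sum_{f\notin T\ \rm untied}w_f|\nabla_fu|^2\le2m^{-4}\mathcal E .
$$

Now let $(e,f)\in\mathcal M$, with $e$ and $f$ oriented in the same sense along $\Pi_f$. The vector $z_f=\nabla_fu-\xi_e$ is the sum of the increments of $u$ along the two pieces of $\Pi_f\setminus e$. On both pieces (5) holds with $W=m^{d+7}w_f$. The edges and pairs appearing in $\mathcal M$ are all distinct and have length at most $2m$, so $k$ is an end of at most $K_k$ of them. Hence
$$
\sum_{\mathcal M}w_f|z_f|^2\le4m^{-4}\mathcal E .
$$

We have $\|B_f\|=m+1$, and $w_f\le w_e$ in a tie. By Cauchy–Schwarz, the left side of (2) is therefore at most $(m+1)(4m^{-2}+6m^{-4})\mathcal E$. This proves (2).

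Each $k\notin S$ is joined to $S$ by at most $m$ edges meeting its component, which gives the first inequality in (3). The second holds because such a $k$ has at most $K_k\le m^{d+1}$ neighbours in $T$. ∎

Let us see what a simple tie does when $d\ge2$. Put $\epsilon=w_f/w_e\le1$, and let $\vartheta$ be the angle between $\hat x_e$ and $\hat x_f$. The two largest eigenvalues of $\hat x_e\hat x_e^T+\epsilon\,\hat x_f\hat x_f^T$ satisfy $1\le\mu_1\le2$ and $\mu_1\mu_2=\epsilon\sin^2\vartheta$. The eigenvalues of $B_e+\epsilon B_f$ are
$$
(m+2)\mu_1-1-\epsilon,\qquad(m+2)\mu_2-1-\epsilon,\qquad-1-\epsilon\quad(d-2\text{ times}). \tag{6}
$$
The first is at least $m$. We call the tie *strong* if $\epsilon\sin^2\vartheta\ge5/m$; the second eigenvalue is then at least $1/2$. We call it *weak* if $\epsilon\le1/(3m)$; the second eigenvalue is then at most $-1/2$.

Thus a pair can stabilize a transverse mode of an edge about $m$ times stronger than itself. A factor $m$ in strength is a relative difference $\log m/m$ in length, and this is the origin of the logarithm in our results.

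**Proposition 2.** *(a) For $0<r\le\infty$,*
$$
d_\pm\,\tau\Bigl(\frac r{1+\delta}\Bigr)-d(|S|+X)\le n_\pm(r)\le d_\pm\,\tau\bigl((1+\delta)r\bigr)+d(|S|+X).
$$
*(b) Let $d\ge2$. If $Y_{\rm s}$ simple ties are strong and $Y_{\rm nw}$ are not weak, then*
$$
Y_{\rm s}-d(|S|+X')\le(d-1)(N-1)-n_-\le Y_{\rm nw}+d(|S|+X').
$$

*Proof.* The map $u\mapsto(\xi_e)$ sends the displacements vanishing on $S$ injectively onto a subspace of $(\mathbb R^d)^T$ of codimension at most $d|S|$. We apply the min–max principle to such displacements.

(a) Take $\mathcal M=\emptyset$, so that $\mathbf A-\mathbf A'$ has rank at most $dX$. Let $E_e^\pm$ be the positive and negative eigenspaces of $B_e$.

For the lower bound, impose $\xi_e\in E_e^\pm$ when $r_e<r/(1+\delta)$, and $\xi_e=0$ otherwise. This leaves a space of dimension at least $d_\pm\tau(r/(1+\delta))-d|S|$. By (2) and (3), its nonzero elements satisfy
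$$
\pm\, u\cdot\mathbf A'u\ge\tfrac34m\,\mathcal E>m\,r^{-m-2}|u|^2 .
$$

For the upper bound, impose only that $\xi_e\in E_e^\mp$ when $r_e<(1+\delta)r$. This space has codimension at most $d_\pm\tau((1+\delta)r)+d|S|$ in $\mathbb R^{dN}$. On it,
$$
\pm\, u\cdot\mathbf A'u\le m(m+2)\sum_{r_e\ge(1+\delta)r}w_e|\xi_e|^2\le m\,r^{-m-2}|u|^2 .
$$

(b) Let $\mathcal M$ contain all the simple ties, so that $\mathbf A-\mathbf A'$ has rank at most $dX'$. Restrict each $\xi_e$ to the span of the eigenvectors of $\tilde B_e$ with eigenvalue at most $-1/2$. By (2), $\mathbf A'$ is negative definite there, and (6) gives the upper bound.

The eigenvalues at least $1/2$ give in the same way $n_+\ge N-1+Y_{\rm s}-d(|S|+X')$. Translations are zero modes, so $n_++n_-\le d(N-1)$, and the lower bound follows. ∎

## 4. The factorized case

Let $\theta(t)$ be the largest solution of $\theta=1-e^{-t\theta}$. It vanishes for $t\le1$ and tends to $1$ exponentially fast. Put
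$$
\Phi(t)=\theta(t)+\frac t2\bigl(1-\theta(t)\bigr)^2=\frac12\int_0^t\bigl(1-\theta(s)^2\bigr)\,ds .
$$
The two expressions agree because $\theta'=\theta(1-\theta)/(1-t(1-\theta))$ for $t>1$.

**Theorem 1.** *In the factorized ensemble:*

*(a) for $m\ge m_0$ and $\Gamma\le\Gamma_0$,*
$$
\limsup_{N\to\infty}\ \sup_r\Bigl|F_\pm(r)-\frac{d_\pm}d\,\Phi(t(r))\Bigr|\le C\,\frac{\log m}m ;
$$
*(b) for $d\ge2$ and fixed $\Gamma$,*
$$
\lim_{m\to\infty}\limsup_{N\to\infty}\Bigl|\frac m{\log m}\Bigl(\frac{d-1}d-f_u\Bigr)-\Bigl(1+\frac{v_d\Gamma}2\Bigr)\Bigr|=0 .
$$

Here $v_d\Gamma/2=B_2\rho$. In three dimensions the coefficient is $1+2\pi\Gamma/3$.

*Proof.* The *times* $t_f=t(r_f)$ are independent and uniform on $[0,N]$. The directions are independent, uniform, and independent of the times. The pairs with $t_f\le s$ form an Erdős–Rényi graph $\mathcal G_s$ with edge probability $s/N$.

We use the following standard facts at fixed $s$ [15]. The largest component has $\theta(s)N+o(N)$ vertices and all the others have $o(N)$, in probability. The component of a given vertex has $j$ vertices with limiting probability $p_j(s)$, the probability that a Poisson$(s)$ branching process has total size $j$. For $s>1$,
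$$
\sum_{j<\infty}j\,p_j(s)=\frac{1-\theta}{1-s(1-\theta)}=\frac{\theta'}{\theta}. \tag{7}
$$

*The tree.* Let $s_f$ be the first time at which the ends of $f$ are connected without using $f$. It is independent of $x_f$, and $\Pr(s_f\le s)\to\theta(s)^2$. Since $f\in T$ exactly when $t_f<s_f$, we get $F_T(r)\to\Phi(t(r))$, the classical law of the mean field tree [14]. The convergence is uniform in $r$, because the limit is a continuous distribution function of total mass one. We also note that
$$
\int s\,d(\theta^2)=2\Phi(\infty)=2 .
$$

Since $e^{-\beta V}\ge1/e$ beyond $\sigma$, we have $r^d\le C(1+t(r))$. Therefore, for $\eta\le1$,
$$
t((1+\eta)r)-t(r)\le C\eta\,(1+t(r)). \tag{8}
$$
It follows that $\Phi(t((1+\delta)r))-\Phi(t(r))\le C\delta$ for all $r$. Moreover $1-\Phi(t(m))\le C/m$ and $\langle K_k\rangle\le Cm^d$. By Markov's inequality, $\limsup_N\langle|S|\rangle/N\le C/m$.

*The ties.* Let $Y(\eta)$ count the pairs $f\notin T$ with $r_f\le\min\{(1+\eta)b_f,2m\}$, so that $X=Y(\delta)$. Write $r(s)$ for the inverse of $t(r)$. For $f\notin T$ we have $b_f=r(s_f)$. Integrating over $t_f$ gives
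$$
\lim_{N\to\infty}\frac{\langle Y(\eta)\rangle}N=\frac12\int\Bigl[t\bigl(\min\{(1+\eta)r(s),2m\}\bigr)-s\Bigr]_+\,d(\theta^2). \tag{9}
$$
The passage to the limit is legitimate because the integrand is continuous and vanishes for large $s$. By (8), the right side is at most $C\eta$. Proposition 2(a) now proves part (a).

Next let $m\to\infty$ and $\eta\to0$ at fixed $\Gamma$. For $s>0$, $r(s)$ tends to the number $r_\infty>\sigma$ with $v_dr_\infty^d=s+v_d\Gamma$. Near $r_\infty$ the Boltzmann factor tends to $1$ uniformly. The integrand in (9) is thus asymptotic to $d\,\eta\,(s+v_d\Gamma)$. By (8) and dominated convergence,
$$
\lim_{N\to\infty}\frac{\langle Y(\eta)\rangle}N\sim d\,\eta\Bigl(1+\frac{v_d\Gamma}2\Bigr). \tag{10}
$$

*Almost all ties are simple.* Remove $f$ from the complete graph, and let $e$ be the edge of time $s_f$. Call $f$ *clean* if, in the graph without $f$:

* all the other edges of the tree path between the ends of $f$ are shorter than $r_e/(1+\delta)$;
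* $e$ lies on no cycle whose steps all have length at most $(1+\delta)r_e$.

This event is independent of $x_f$. If $f$ is tied and clean, its tie is simple. Indeed the first condition excludes a second edge tied to $f$, and the second excludes a second pair tied to $e$. We claim that
$$
\lim_{m\to\infty}\liminf_{N\to\infty}\Pr(f\text{ is clean})=1. \tag{11}
$$

Fix a small $h>0$, and let $s$ run over the points $1+h,1+2h,\dots$ below $1/h$. Still omitting $f$, let $\mathcal A_s$ be the event that:

* one end of $f$ lies in the giant component of $\mathcal G_s$, and the other lies in a component $\mathcal C$ of at most $h^{-1/2}$ vertices;
* exactly one pair meeting $\mathcal C$ has its time in $(s,s+h]$, and this pair joins $\mathcal C$ to the giant component.

On $\mathcal A_s$ this pair is $e$, and its time $s_f$ is uniform on $(s,s+h]$. In particular the events $\mathcal A_s$ are disjoint. The rest of the tree path lies in $\mathcal G_s$, and $e$ is a bridge of $\mathcal G_{s+h}$. By (8), $f$ is clean unless $s_f$ is within $C\delta(2+s)$ of an end of the interval. At fixed $h$, this exception has vanishing probability as $m\to\infty$.

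Given $|\mathcal C|=j$, the number of new pairs meeting $\mathcal C$ is asymptotically Poisson with mean $jh$. Each ends in the giant component with limiting probability $\theta(s)$. Hence
$$
\lim_{N\to\infty}\Pr(\mathcal A_s)=2h\,\theta(s)^2\sum_{j\le h^{-1/2}}j\,p_j(s)\,e^{-jh}.
$$
Sum over $s$ and let $h\to0$. By Fatou's lemma and (7), the lower limit is at least $\int_1^\infty2\theta\theta'\,ds=1$. This proves (11).

Given the other pairs, $f$ is tied with probability at most $C\delta(1+s_f)\mathbf 1\{s_f\le t(2m)\}/N$. Splitting at $s_f=L$, we get for every $L$
$$
\limsup_N\frac{\langle X'\rangle}{\delta N}\le C(1+L)\limsup_N\Pr(f\text{ not clean})+C\int_L^\infty(1+s)\,d(\theta^2).
$$
Letting $m\to\infty$ and then $L\to\infty$ shows that $\limsup_N\langle X'\rangle/N=o(\log m/m)$.

*The coefficient.* Define $\eta_1,\eta_2$ by $(1+\eta_1)^{m+2}=3m$ and $(1+\eta_2)^{m+2}=m/\log m$. Both are asymptotic to $\log m/m$.

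On the one hand, $Y_{\rm nw}\le Y(\eta_1)$. On the other hand, a simple tie counted by $Y(\eta_2)$ is strong as soon as $\sin^2\vartheta\ge5/\log m$. Given all the lengths, this has probability $1-o(1)$. Hence
$$
\langle Y_{\rm s}\rangle\ge(1-o(1))\langle Y(\eta_2)\rangle-\langle X'\rangle .
$$
Inserting (10) in Proposition 2(b) and dividing by $dN$ proves part (b). ∎

## 5. The case of the real liquid

In the liquid the pairs are not independent, and at large fugacity no cluster expansion is available. It turns out that the positivity and the decay of the potential are enough.

**Theorem 2.** *Consider the liquid with $\Gamma\le\Gamma_0$, $m\ge m_0$ and $\zeta|\Lambda|\ge m$.*

*(a) In any dimension,*
$$
\sup_r\Bigl|F_\pm(r)-\frac{d_\pm}d\,F_T(r)\Bigr|\le C\,\frac{\log m}m .
$$
*(b) For $d\ge2$,*
$$
c\,\frac{\log m}m\le\frac{d-1}d-f_u\le C\,\frac{\log m}m .
$$

In particular the rate in (a) cannot be improved when $d\ge2$. We first collect some estimates on empty regions, then prove (a), and finally the lower bound in (b).

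*Empty regions.* Let $\omega$ denote the configuration. Let $U(y|\omega)\ge0$ be $\beta$ times the energy added by inserting the points $y=(y_1,\dots,y_j)$. The grand canonical weights give, for any $G\ge0$, the Georgii–Nguyen–Zessin identity
$$
\Bigl\langle\sum_{y_1,\dots,y_j\in\omega\ \rm distinct}G(y,\omega\setminus y)\Bigr\rangle=\int_{\Lambda^j}\bigl\langle G(y,\omega)\,e^{-U(y|\omega)}\bigr\rangle\,dy. \tag{12}
$$
Dropping $e^{-U}$ gives an upper bound. In particular all the correlation functions are at most one.

Conditionally on $Q\subset\Lambda$ being empty, $\omega$ is the liquid in $\Lambda\setminus Q$, whose density is again at most one. Expanding the partition function in the particles inside $Q$ gives
$$
\frac1{\Pr(Q\text{ empty})}=\sum_{j\ge0}\frac1{j!}\int_{Q^j}\bigl\langle e^{-U(y|\omega)}\,\big|\,Q\text{ empty}\bigr\rangle\,dy. \tag{13}
$$
Thus $\Pr(Q\text{ empty})\ge e^{-|Q|}$.

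Put $a=\max\{1,\Gamma_0^{1/d}\}$, so that $\sigma\le a$ and $\int_{|x|>a}\beta V\le C$. Let $Q$ be a cube of large side $s$. In (13) keep only $j=3$, and only points at distance at least $a$ from each other and from $\partial Q$. For such points the conditional mean of $U$ is at most $C$. Jensen's inequality then gives
$$
\Pr(Q\text{ empty})\le C\min\{1,s^{-3d}\}, \tag{14}
$$
a bound which is trivial for bounded $s$.

Similarly, for a single point $y$, conditioning the ball of radius $a$ around $y$ to be empty gives $\langle e^{-U(y|\omega)}\rangle\ge c$. Hence $c|\Lambda|\le\langle N\rangle\le|\Lambda|$.

*Proof of (a).* Call a pair *exposed* if $b_f>r_f/4$. Mark 21 equally spaced points on the segment joining its ends, the ends included. For each marked point choose a cube of side $r_f/(10\sqrt d)$ which contains it and lies in $\Lambda$. If every cube contained another particle, the ends would be joined by steps of length at most $r_f/4$. So, for an exposed pair, one of the cubes contains no other particle. By (12) and (14), for any $\varphi\ge0$,
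$$
\Bigl\langle\sum_{f\ \rm exposed}\varphi(r_f)\Bigr\rangle\le C|\Lambda|\int_0^\infty\varphi(r)\min\{1,r^{-3d}\}\,r^{d-1}dr. \tag{15}
$$

Every edge of $T$ is exposed. Therefore
$$
\bigl\langle\tau((1+\delta)r)-\tau(r)\bigr\rangle\le C\delta|\Lambda|\qquad\text{for all }r,
$$
and the mean number of edges of $T$ longer than $m$ is at most $C|\Lambda|/m$. Also $\langle\sum_kK_k\rangle\le Cm^d|\Lambda|$ by (12). Since $|\Lambda|\ge m$, we obtain $\langle|S|\rangle\le C|\Lambda|/m$.

It remains to count the ties. Let $f=\{x,y\}$ be tied, and let $e$ be the longest edge of $\Pi_f$. At least one end of $f$, say $y$, is not an end of $e$. Let $z$ be the neighbour of $y$ on $\Pi_f$. Then $z\ne x$ and $|x-z|\le r_f+r_e\le3r_e$.

Now delete the particle $y$. The value of $b_{\{x,z\}}$ was $r_e$. It cannot decrease when a particle is deleted, and it does not increase, because the tree path from $x$ to $z$ avoids $y$. So $\{x,z\}$ is exposed in $\omega\setminus y$. Moreover $y$ lies in the shell around $x$ with radii $b_{\{x,z\}}$ and $(1+\delta)b_{\{x,z\}}$.

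This shell is determined by $x$, $z$ and $\omega\setminus y$, and its volume is at most $C\delta|x-z|^d$. Applying (12) to $y$, and then (15), we find
$$
\langle X\rangle\le C\delta\,\Bigl\langle\sum_{f\ \rm exposed}r_f^d\Bigr\rangle\le C\delta|\Lambda|. \tag{16}
$$
Proposition 2(a) now gives (a). ∎

The upper bound in (b) is the case $r=\infty$ of (a). For the lower bound we shall exhibit local arrangements that carry an additional stable mode. We must also know that the rest of the system cannot compensate for them. This is the purpose of the next lemma, whose use of anticommuting matrices to produce a partial trace comes from Bourin, Lee and Lin [16].

**Lemma 3.** *For each pair $f$ of $n$ points, let $J_f$ be a real symmetric $d\times d$ matrix with positive trace. Then the form $\sum_fJ_f[\nabla_fu]$ has at least $n-1$ positive eigenvalues.*

*Proof.* Take real symmetric $D\times D$ matrices $\gamma_1,\dots,\gamma_d$ with $\gamma_\mu\gamma_\nu+\gamma_\nu\gamma_\mu=2\delta_{\mu\nu}$. Tensor products of the real Pauli matrices provide them, with $D=2^d$. To $\psi\in(\mathbb R^D)^n$ associate the $D$ displacements $u^\alpha_{k\mu}=(\gamma_\mu\psi_k)_\alpha$. By the symmetry of $J_f$,
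$$
\sum_\alpha\sum_fJ_f[\nabla_fu^\alpha]=\sum_f(\operatorname{tr}J_f)\,|\nabla_f\psi|^2 .
$$
Suppose there are at most $n-2$ positive eigenvalues. Orthogonality of all the $u^\alpha$ to their eigenvectors imposes at most $D(n-2)$ linear conditions. It can thus be achieved with $\psi_n=0$ and $\psi\ne0$. The left side is then nonpositive and the right side is positive, a contradiction. ∎

*Proof of the lower bound in (b).* Call three particles $y_1,y_2,y_3$ an *isolated triangle* if
$$
a\le r_{12}\le1.1a,\qquad2a\le r_{13}\le2.1a,\qquad r_{13}\le r_{23}\le m^{1/(2m+4)}r_{13}, \tag{17}
$$
$$
\sum_{i=1}^3\ \sum_{z\in\omega\setminus y}\Bigl(\frac a{|y_i-z|}\Bigr)^m\le3^{-m}. \tag{18}
$$
All other particles are then at distance at least $3a$, so distinct isolated triangles are disjoint. Let $M$ be their number. We first show that
$$
n_+\ge N-1+M. \tag{19}
$$

On one triangle consider the three dimensional space of displacements with $v_1=0$, with $v_2$ parallel to $y_2-y_1$, and with $v_3$ in the plane of the triangle. We have $w_{23}/w_{13}\ge m^{-1/2}$, and the angle at $y_3$ is bounded away from $0$ and $\pi$. By (6), $w_{13}B_{13}+w_{23}B_{23}\ge w_{13}/2$ on that plane. The contribution of the three internal pairs to $\sum_fw_fB_f[\nabla_fv]$ is thus at least
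$$
(m+1)w_{12}|v_2|^2+\tfrac12w_{13}|v_3|^2-(m+1)w_{13}\bigl(2|v_2||v_3|+|v_2|^2\bigr)\ \ge\ \tfrac14(2.1a)^{-m-2}|v|^2 .
$$
The last step uses $w_{12}/w_{13}\ge(2/1.1)^{m+2}$.

Now take $u=\bar u+v$, where $\bar u$ is constant on each triangle, and $v$ has the above form on each triangle and vanishes elsewhere. Call a pair external if it does not lie inside one triangle. For such pairs we use
$$
B_f[\xi+z]\ge(B_f-\mathbf 1)[\xi]-(m+2)^2|z|^2 .
$$
By (18), $\sum_{\rm ext}w_f|\nabla_fv|^2\le2(3a)^{-m-2}|v|^2$. For large $m$ we therefore have
$$
\frac1m\,u\cdot\mathbf Au\ge\sum_{\rm ext}w_f(B_f-\mathbf 1)[\nabla_f\bar u]+\tfrac18(2.1a)^{-m-2}|v|^2 .
$$
The first term is a form on $N-2M$ points, and $\operatorname{tr}(B_f-\mathbf 1)=m+2-2d>0$. By Lemma 3 it is positive definite on a space of dimension $N-2M-1$. The variables $v$ add $3M$ dimensions, which proves (19). It follows that $(d-1)N-n_-\ge M$.

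We finally estimate $\langle M\rangle$ through (12). For $d\ge2$, the triples in $\Lambda^3$ satisfying (17) have measure at least $c|\Lambda|\log m/m$. Fix one of them. The ball of radius $7a$ around $y_1$ is empty with probability at least $c$. Given this, the sum in (18) has mean at most
$$
3\int_{|x|>4a}(a/|x|)^m\,dx\le C\,4^{-m},
$$
so (18) holds with conditional probability at least $1/2$. When it holds, $U(y|\omega)\le4$. Hence $\langle M\rangle\ge c|\Lambda|\log m/m$, and (b) follows. ∎

## 6. The low density limit

We can now test the factorization where it is expected to work best. Let $F=F_++F_-$, so that $F(r)$ is the fraction of modes with $|\lambda|>m\,r^{-m-2}$. Let $\ell_dv_d$ be the volume of the intersection of two unit balls whose centres are at distance one, and put
$$
\Delta_d=\sup_{t>0}\Bigl[\Phi(t)-\frac{1-e^{-\ell_dt}}{2\ell_d}\Bigr].
$$

**Theorem 3.** *Fix $\beta$ and $m\ge m_0(d)$. Compare the liquid with the factorized ensemble at the same temperature and the same density $\rho=\langle N\rangle/|\Lambda|$. Then*
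$$
\liminf_{\zeta\to0}\ \liminf_{|\Lambda|\to\infty}\ \liminf_{N\to\infty}\ \sup_r\bigl[F^{\rm ens}(r)-F^{\rm liq}(r)\bigr]\ge\Delta_d-C(d)\,\frac{\log m}m ,
$$
*where the innermost limit refers to the size of the ensemble. Moreover $\Delta_d>0$ for all $d$, with $\Delta_1>0.2$ and $\Delta_3>0.11$.*

*Proof.* Take $\Gamma_0=1$ and units with $\zeta=1$, so that the outer limit becomes $\Gamma\to0$.

The quantity $1-e^{-U}$ is at most the sum of $\min\{1,\beta V\}$ over the added pairs, and $\int\min\{1,\beta V\}\,dx\le C\Gamma$. By (12), $1-C\Gamma\le\rho\le1$. For the same reason, the term of order $j$ in (13) tends to $|Q|^j/j!$. Hence
$$
\Pr(Q\text{ empty})\le e^{-|Q|}+o(1),
$$
uniformly in $\Lambda$ and in sets $Q$ of bounded volume.

If $f\in T$, no particle is closer than $r_f$ to both of its ends. This is the familiar inclusion of $T$ in the relative neighbourhood graph [18]. It means that a lens of volume $\ell_dv_dr_f^d$ is empty. Fix $r$ and put $t=v_dr^d$. The pairs shorter than $r$ whose lens meets $\partial\Lambda$ contribute $o(|\Lambda|)$. By (12),
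$$
\limsup_{\Gamma\to0}\limsup_{|\Lambda|\to\infty}F_T^{\rm liq}(r)\le\frac12\int_0^te^{-\ell_ds}\,ds=\frac{1-e^{-\ell_dt}}{2\ell_d}.
$$
In the ensemble $t(r)\to t$ as $\Gamma\to0$. Theorems 1(a) and 2(a) give the stated inequality.

The choice $t=1$, where $\Phi=1/2$, shows that $\Delta_d>0$. For $d=3$ we have $\ell_3=5/16$. At $t=2\ln2$, where $\theta=1/2$, the bracket equals
$$
\frac12+\frac{\ln2}4-\frac85\bigl(1-2^{-5/8}\bigr)=0.1107\ldots
$$
For $d=1$ we have $\ell_1=1/2$. At $t=\frac83\ln2$, where $\theta=3/4$, the bracket equals $0.2046\ldots$ ∎

The reason for the discrepancy is simple. At low density a typical eigenvalue comes from particles at the typical spacing, and on that scale a finite fraction of the neighbouring pairs belong to triangles, however small the density is. The longest side of a triangle is not an edge of the tree. The factorization destroys the triangles, and so it overestimates the number of large eigenvalues.

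## 7. Comparison with other approaches

The theories of [6, 7] assume a Gaussian distribution for the auxiliary fields, while [1, 2] assume independent pairs. The factorized model has also been studied numerically on random graphs [11]. Theorem 1 solves it for large $m$ with its full tensor structure. Theorem 2 makes neither assumption. Theorem 3 is compatible with the agreement found by scrambling in [1], at $m=12$ and finite density, but it shows that for steep potentials such agreement cannot be explained by the smallness of the density.

For a fixed number of states with exponentially separated rates, Wentzell [8] expressed the eigenvalues through optimal forests, and Cameron [9] computed them from the minimal spanning tree. The same picture underlies the critical path analysis of Ambegaokar, Halperin and Langer [10]. Amir and collaborators [12] analysed exponentially decaying couplings between independent random points by moments, renormalization and percolation arguments. What we add is an estimate uniform in the volume, valid for interacting particles and for indefinite blocks. The effect described by (6) has no counterpart for positive couplings.

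Our ties are the edges of small excess studied by Aldous, Bordenave and Lelarge [13] in their work on near-minimal spanning trees. They proved a bound of the type (16) for Poisson points, using continuum percolation. They also used isolated, nearly isosceles triangles to produce such edges, and we have borrowed this device. The deletion argument leading to (16) needs no percolation estimate, which is why it applies at every fugacity. Lemma 3 is only a tool here. Besides [16], it is close to the index bounds of Andreotti–Frankel type in [17].

## 8. Conclusion

For steep soft spheres at bounded reduced fugacity, the INM spectrum reduces to a geometric quantity, the edge length distribution of the minimal spanning tree. In three dimensions the fraction of unstable modes tends to $2/3$ at every fixed value of $\Gamma$, including the values at which hard spheres are believed to crystallize. In this limit the leading value of $f_u$ therefore carries no information on fluidity.

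The factorized ensemble reproduces this limit and the order of the first correction. It does not reproduce the shape of the spectrum, even at vanishing density.

Three questions remain open. We have not estimated $m_0$, so the theorems make no claim at $m=12$. For the liquid we have determined the order of the correction to $f_u$, but not its coefficient. Finally, our method counts eigenvalues, and it does not decide which of the modes are localized.
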